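# Nonintrusive approximation of reducible parametrized matrices – the optimal loss of accuracy for log-determinants and entries of the inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider log-determinants and entries of the inverse of matrices that depend on $d\ge3$ parameters in a box and admit a uniform preconditioner. Suppose that an unknown model of size $r$ reproduces the quantity to accuracy $\varepsilon\le1/r$, and let $k=\min\{r,\log(1/\varepsilon)\}$. For $Cr^2\le N\le ck^d$, we prove that the best worst-case error of a deterministic, possibly adaptive method using $N$ values of the quantity is $\varepsilon\exp(\Theta(k(r^2/N)^{1/d}))$. The constants depend only on $d$ and on the quality of the preconditioner. This holds for general affine families, and for log-determinants of symmetric positive definite families with quadratic coefficients. For log-determinants of symmetric positive definite affine families, the same law holds for methods with fixed sample points and data of accuracy $\varepsilon$. The upper bound is attained by a nonconvex fit on a jittered Chebyshev grid. Only the number of evaluations is counted.

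## 1 Introduction

Calibration, design and likelihood maximization call the same solver for many parameter values, and often keep a single number from each call. Such computations become affordable when the large matrices can be replaced by small ones.

Reduction techniques differ in what they ask of the solver. Projection methods read the matrices, or some of their rows [13, 19], and greedy reduced bases inherit the algebraic or exponential decay of the best subspaces [2, 8]. Minimal rational interpolation uses only solution vectors [17]. Other methods see only outputs, and fit a small parametrized matrix model to them [6, 15].

Casenave, Akkari, Charles and Rey [5] approximate the inverse and the logarithm of the determinant (log-det) by linear combinations of computed values, called snapshots. Their weights come from the Empirical Interpolation Method [1] applied to monomials, and do not depend on the matrices. They relate the success of this procedure to a hidden low-rank structure [5, Section 3.3.1], and find intrusive methods much more accurate in their first experiment. This raises a question. *If a small and accurate model exists, how much of its accuracy can be recovered from log-dets alone?*

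In this work we answer the question, for the log-det and for an entry of the inverse, in the classes of Section 2. If a model of size $r$ has accuracy $\varepsilon\le 1/r$, the optimal worst-case error $\mathcal E$ with $N$ snapshots satisfies

$$\log\frac{\mathcal E}{\varepsilon}\asymp k\Big(\frac{r^2}{N}\Big)^{1/d}\quad\text{for } Cr^2\le N\le ck^d,\qquad k=\min\Big\{r,\log\frac1\varepsilon\Big\}.\tag{1}$$

When $r\ge\log(1/\varepsilon)$, nonintrusivity therefore costs a fraction of order $(r^2/N)^{1/d}$ of the correct digits. Any fixed fraction below one is kept with $O(r^2)$ snapshots. Keeping all the digits takes the order $\log^d(1/\varepsilon)$ required by polynomial interpolation, which makes no use of the small model. For symmetric families of degree one in the parameters, our lower bound is restricted to fixed sample points and inexact data.

Earlier general results concern the two ends of this range. Heintz and Schnorr [12] identify the members of an algebraic family of polynomials from few exact values. Forbes and Shpilka [11] give a robust version, with a loss exponential in the degree. A bounded loss is obtained in [10], with a sample size governed by how strongly the model functions can concentrate. Related trade-offs are known for univariate polynomials on equispaced points [7, 16]. To our knowledge, neither inequality in (1) was known.

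Section 2 defines the classes and the approximation. Section 3 represents polynomials by inverses and determinants of small matrices. Section 4 states and proves the error bounds.

## 2 Approximation of scalar limits by small matrices

### 2.1 Inverse operators and logarithm of the determinant

Let $d\ge2$, $0<\rho<1$ and $\mathcal P=[-1,1]^d$. We write $\|\cdot\|$ for the supremum norm on $\mathcal P$, and $\|\cdot\|_2$ for the Euclidean and spectral norms. The positive constants $c,C$ depend only on $d$ and $\rho$, and may change at each occurrence.

As in [5], we assume that the matrices have the form $\Psi(I-B_\mu)$, where $\Psi$ is a fixed preconditioner that need not be known, $B_\mu$ is real, and

$$\|B_\mu\|_2\le\rho,\qquad\mu\in\mathcal P.$$

The preconditioner can be absorbed in a right-hand side or in an additive constant. We consider four cases, with $a\in\mathbb R$ and $\|b\|_2,\|v\|_2\le1$.

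| Case | Quantity $\mathcal L_\mu$ | Matrix $B_\mu$ |
|---|---|---|
| (I) | $v^T(I-B_\mu)^{-1}b$ | affine in $\mu$ |
| (D) | $a+\log\det(I-B_\mu)$ | affine in $\mu$ |
| (S2) | $a+\log\det(I-B_\mu)$ | symmetric, polynomial of degree at most 2 in $\mu$ |
| (S1) | $a+\log\det(I-B_\mu)$ | symmetric, affine in $\mu$ |

Case (S2) is an affine decomposition in the sense of [5], with monomials as coefficient functions.

### 2.2 Reducibility

Fix one of the cases. Let $\mathcal M_r$ be the set of functions $\mathcal L$ obtained with matrices of order $r$. These sets increase with $r$, since $B_\mu$ can be padded with zeros. Define

$$\mathcal M=\bigcup_r\mathcal M_r,\qquad \sigma_r(\mathcal L)=\min_{f\in\mathcal M_r}\|\mathcal L-f\|.$$

The minimum exists by compactness. If $V$ has $r$ orthonormal columns, the Galerkin projection $V^TB_\mu V$ gives an element of $\mathcal M_r$. Hence $\sigma_r(\mathcal L)$ is at most the error of any such intrusive model.

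### 2.3 Offline and online stages

For $x\in\mathbb C^d$, write $\cos x=(\cos x_1,\dots,\cos x_d)$.

**Algorithm 1 (offline stage, with budget $N$ and model size $r$).**

1. Set $m=\lfloor N^{1/d}\rfloor$. Cut $[0,\pi]^d$ into $m^d$ equal cubic cells, and each cell into $N^d$ equal subcubes. Let $Y$ be the set of centers of the subcubes.
2. Draw one point of $Y$ in each cell, uniformly and independently. Let $X$ be the resulting set.
3. For $x\in X$, compute a value $y_x$ of $\mathcal L_{\cos x}$.
4. Choose $\mathcal X\in\mathcal M_r$ minimizing $\max_{x\in X}|\mathcal X_{\cos x}-y_x|$.

The online stage evaluates $\mathcal X_\mu$ with a matrix of order $r$. The sample points depend neither on $r$ nor on the matrices.

## 3 Polynomials as inverses and determinants

We use the Remez inequality of Brudnyi and Ganzburg [4]. If $p$ is a real polynomial of degree at most $n$, and $F$ is a subset of positive measure of a cube $Q\subset\mathbb R^d$, then

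$$\sup_Q|p|\le\big(4d\,|Q|/|F|\big)^n\sup_F|p|.\tag{2}$$

We also use that, for $n\ge1$, the coefficients of $p$ are at most $C^n\|p\|$ in modulus.

Let $\gamma=\rho/16$. A *chain* is a function

$$M_sR_s(\mu)M_{s-1}\cdots M_1R_1(\mu)M_0,\qquad R_i(\mu)=(I-\mu_{l_i}D_i)^{-1},\quad\|D_i\|_2\le\gamma,$$

with constant real matrices $M_i,D_i$. Its *length* is $s$, its *size* is the sum of the orders of the $D_i$, and its *weight* is $\prod_i\|M_i\|_2$. It is called nilpotent, or diagonal, if all the $D_i$ are. Transposes and products of chains are chains. In a product, lengths and sizes add, and weights at most multiply.

The passage from matrix products to determinants goes back to Valiant [18], and the size $j^{d/2}$ below is that of the uniform determinantal representations of [3]. We need to control the norms as well.

**Lemma 1.** *Let $f=p(\mu)\psi_1(\mu_1)\cdots\psi_d(\mu_d)$ be a nonzero product of polynomials, of degree at most $\Delta$, where $\Delta\ge1$. Assume that $p$ has degree less than $j$ in each variable, with $j\le\Delta+1$. Then $f$ is a nilpotent chain of length $2d$ or $2d+1$, with*

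$$\text{size}\le C(\Delta+j^{d/2}),\qquad\text{weight}\le C^\Delta\|f\|.$$

*Moreover, $hf$ is a diagonal chain with the same bounds, for some function $h$ satisfying $C^{-j}\le h\le C^j$ on $\mathcal P$.*

Every nonzero polynomial of degree at most $\Delta$ is covered, with $j=\Delta+1$ and $\psi_l=1$.

**Proof of Lemma 1.** Let $w$ be a column of at most $n$ polynomials in $\mu_l$, of degree less than $n$ and bounded by $\omega$ on $[-1,1]$. If $Z$ is the lower shift matrix, then $(I-\gamma\mu_lZ)^{-1}e_1=(\gamma^i\mu_l^i)_{0\le i<n}$. So $w$ is a nilpotent chain of length 1, size $n$ and weight at most $C^n\omega$.

Let $\theta_i=\gamma(n+i)/(2n)$ and $q_n(t)=\prod_{i=1}^n(1-\theta_it)$. In the partial fraction expansion of $w/q_n$, the coefficient of $(1-\theta_i\mu_l)^{-1}$ is

$$w(1/\theta_i)\Big/\prod_{i'\ne i}(1-\theta_{i'}/\theta_i).$$

The numerator has norm at most $C^n\omega$. The denominator has modulus at least $(i-1)!\,(n-i)!/(2n)^{n-1}\ge C^{-n}$. So $w/q_n$ is a diagonal chain with the same bounds.

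If $w=\Gamma(I-\mu_lD)^{-1}e$ has size $n$ and the column $u$ is a chain with $n'$ entries, then

$$w\otimes u=(\Gamma\otimes I)(I-\mu_lD\otimes I)^{-1}(e\otimes I)\,u.$$

This operation increases the size of $u$ by $nn'$.

For even $d$, let $u$ and $u'$ be the Kronecker products of the columns $(\mu_l^i)_{i<j}$ over the first and the second half of the variables. For odd $d$, put $t=\lceil\sqrt j\rceil$. Start $u$ with $(\mu_d^i)_{i<t}$ and $u'$ with $(\mu_d^{ti})_{ti<j}$, and then share the other variables equally. In both cases $u$ and $u'$ have size at most $Cj^{d/2}$, and $p=u'^TMu$, where $M$ holds the coefficients of $p$.

Multiplying by the $\psi_l$ gives a nilpotent chain of weight at most $C^\Delta\|p\|\prod_l\|\psi_l\|$. By (2), each of the $d+1$ factors exceeds $C^{-\Delta}$ times its norm in modulus, outside a set of relative measure at most $1/(d+2)$. Some point lies outside all these sets, so $\|p\|\prod_l\|\psi_l\|\le C^\Delta\|f\|$. This proves the first assertion.

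For the second, divide each column of monomials by $q_j$, which lies between $C^{-j}$ and $C^j$. Next let $n=2\Delta+1$, and let $\tilde q$ be the part of $q_n$ of degree at most $\Delta$. On $[-1,1]$,

$$|\tilde q/q_n-1|\le4^n\gamma^{\Delta+1}\le1/4.$$

We replace $\psi_l$ by the diagonal chain $\psi_l\tilde q/q_n$, which ends the proof. ∎

Define $\Phi(t)=t$ in case (I), $\Phi(t)=\log(1+t)$ in case (D), and $\Phi(t)=2\log(1+t)$ in case (S2). Then $\Phi(0)=0$, and $2/3\le\Phi'\le4$ on $[-1/2,1/2]$.

**Lemma 2.** *Let $f$ be a scalar nilpotent chain of size $n$, length at most $2d+1$ and weight at most $\gamma^{2d+2}$. Then $\Phi(f)\in\mathcal M_n$ in cases (I), (D) and (S2).*

**Proof of Lemma 2.** Rescale the $M_i$, keeping $f$ unchanged, so that all have norm at most $\gamma$. Let $S_\mu$ have diagonal blocks $\mu_{l_i}D_i$ and subdiagonal blocks $M_1,\dots,M_{s-1}$. Let $b$ have first block $M_0$ and let $v$ have last block $M_s^T$, their other blocks being zero. Then

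$$\|S_\mu\|_2\le2\gamma,\qquad\det(I-S_\mu)=1,\qquad v^T(I-S_\mu)^{-1}b=f.$$

This settles case (I). For $B_\mu=S_\mu-bv^T$ we have $\|B_\mu\|_2\le3\gamma$ and $\det(I-B_\mu)=1+f$, which settles case (D). In case (S2) we use $(I-B_\mu)^T(I-B_\mu)$, which is within $9\gamma$ of $I$. ∎

## 4 Convergence of the approximation

Section 4.1 defines the optimal error, and Section 4.2 states the results. The proofs are in Section 4.3, followed by comments in Section 4.4.

### 4.1 Setting

A *nonintrusive method* evaluates $\mathcal L$ exactly at $N$ points of $\mathcal P$, each of which may depend on the previous values. It then returns any function $\mathcal X$ of $\mu$. The method is deterministic, and it may know $r$ and $\varepsilon$. Define

$$\mathcal E(N,r,\varepsilon)=\inf_{\text{methods}}\ \sup\big\{\|\mathcal L-\mathcal X\|:\ \mathcal L\in\mathcal M,\ \sigma_r(\mathcal L)\le\varepsilon\big\}.$$

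Throughout, $r\ge2$, $0\le\varepsilon\le1/r$ and $k=\min\{r,\log(1/\varepsilon)\}$. In particular, $k=r$ when $\varepsilon=0$.

### 4.2 Main results

**Proposition 3.** *In each of the four cases, the set $X$ of Algorithm 1 has the following property with probability at least $9/10$. For all $r$ with $Cr^2\le N$, all $\varepsilon$ and $\mathcal L$ with $\sigma_r(\mathcal L)\le\varepsilon$, and all data with $|y_x-\mathcal L_{\cos x}|\le\varepsilon$,*

$$\|\mathcal L-\mathcal X\|\le C\varepsilon\exp\big(Ck(r^2/N)^{1/d}\big).$$

*If in addition $N\ge Ck^d$, then $\|\mathcal L-\mathcal X\|\le9\varepsilon$.*

One successful draw defines a deterministic method, so these bounds apply to $\mathcal E$.

**Proposition 4.** *Consider case (I), (D) or (S2).*

*(i) If $\varepsilon>0$ and $r^2\le N\le ck^d$, then $\mathcal E(N,r,\varepsilon)\ge\varepsilon\exp\big(ck(r^2/N)^{1/d}\big)$.*

*(ii) If $1\le N\le cr^2$, then $\mathcal E(N,r,0)\ge\exp(-CN^{1/d})$.*

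Propositions 3 and 4(i) prove (1). Since $k\le r$, its range is nonempty only for $d\ge3$. By (ii), with fewer than $cr^2$ snapshots, even an exact model of size $r$ does not improve on the rate $\exp(-\Theta(N^{1/d}))$ of polynomial interpolation.

**Proposition 5.** *Consider case (S1), with $\varepsilon>0$ and $r^2\le N\le ck^d$. For any $N$ points of $\mathcal P$, there are $\mathcal L^+,\mathcal L^-\in\mathcal M_r$ that differ by at most $\varepsilon$ at these points and satisfy*

$$\|\mathcal L^+-\mathcal L^-\|\ge2\varepsilon\exp\big(ck(r^2/N)^{1/d}\big).$$

*Hence (1) also holds in case (S1), for methods with fixed points and data errors up to $\varepsilon$.*

**Corollary 6.** *Consider case (I), (D) or (S2), with $d\ge3$. Let $L=\log(1/\varepsilon)$, $L\le r\le cL^{d/2}$ and $C/L\le\eta\le c$. The least $N$ such that $\mathcal E(N,r,\varepsilon)\le\varepsilon^{1-\eta}$ satisfies*

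$$N\asymp\min\{r^2\eta^{-d},\,L^d\}.$$

A low-rank structure of the matrices themselves is a stronger assumption than a small $\sigma_r$, and it can be exploited in full.

**Corollary 7.** *Consider case (D), (S1) or (S2). Suppose that, for some orthogonal projector $\Pi$ of rank $r$, the nuclear norm of $B_\mu-\Pi B_\mu\Pi$ is at most $\delta\le c/r$ on $\mathcal P$. Then $Cr^2$ exact log-dets, at points independent of the matrices, determine $\mathcal L$ to accuracy $C\delta^{3/2}$.*

### 4.3 Technical proofs

The upper bound rests on three intermediate results. The first shows that the difference of two models grows like a trigonometric polynomial of moderate degree. The use of such a growth exponent as a local degree is familiar from the study of nodal sets [9].

**Intermediate result 8.** *There are constants $y_0\in(0,1]$ and $C_1\ge1/y_0$ with the following property. Let $g\ne0$ be a difference of two elements of $\mathcal M_r$, and put*

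$$K=K(g)=C_1\min\{r,\ \log(e+r/\|g\|)\}.$$

*Then $G(x)=g(\cos x)$ extends holomorphically to the strip $|\operatorname{Im}z|_\infty\le y_0$, where*

$$|G(z)|\le\|g\|\exp(K|\operatorname{Im}z|_\infty).\tag{3}$$

**Proof of Intermediate result 8.** The coefficients of $B_\mu$ have norm at most $C$. For small $y_0$, we therefore have $\|B_{\cos z}\|_2\le(1+\rho)/2$ on the strip. The series $\sum_pB^p$ and $-\sum_{p\ge1}\operatorname{tr}(B^p)/p$ give the extension, with

$$|G|\le\|g\|+Cr.\tag{4}$$

Let $A$ and $A'$ be the matrices $I-B_\mu$ of the two models. In case (I), set $h=g$ and $q=\det A\det A'$. In the other cases, set $h=e^g-1$ and $q=\det A'$. Then $hq$ is a polynomial of degree at most $2r$ in $\mu$, so on the strip it is bounded by $e^{2dr}\|hq\|$. Also $e^{-Cr}\le|q|\le e^{Cr}$ there. Hence $|h|\le e^{C_2r}\|h\|$ on the strip, for a constant $C_2$.

We claim that $|G|\le e^{Cr}\|g\|$ on the strip. In case (I) this has just been proved. In the other cases, suppose first that $\|g\|\le e^{-C_2r}/4$. Then $\|h\|\le2\|g\|$ and $|h|\le1/2$ on the strip, so $|G|=|\log(1+h)|\le4e^{C_2r}\|g\|$. For larger $\|g\|$, the claim follows from (4).

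The claim and (4) give $|G|\le e^{Ky_0}\|g\|$ on the strip, if $C_1$ is large enough. The three-lines theorem, applied to $\zeta\mapsto G(x+\zeta y/|y|_\infty)$ with $x,y$ real, yields (3). ∎

The Remez inequality bounds the total measure of the set where a polynomial is small. The next result shows that this set is very thin in many cells. It is what avoids a factor $\log r$ in the number of snapshots.

**Intermediate result 9.** *Let $\lambda=1/(16ed)$ and $n\ge1$. Let $p$ be a real polynomial of degree at most $n$ with $\max_{[0,1]^d}|p|\ge1$. Cut $[0,1]^d$ into $j^d$ equal cubic cells. In at least a quarter of them, the set $\{|p|\le\lambda^n\}$ has relative measure at most $48d/\sqrt j$.*

**Proof of Intermediate result 9.** Let $u=\log|p|$. For a cell $Q$, let $\omega_Q$ be the mean of $|u(x)-u(x')|$ over $Q\times Q$. We bound the average of $\omega_Q$ over the cells by passing from $x$ to $x'$ one coordinate at a time.

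For almost all values of the other coordinates, $u$ is a constant plus at most $n$ terms $\log|t-z|$, with $z\in\mathbb C$. When the cell is chosen uniformly, the two values $t,t'$ of the moving coordinate are each uniform on $[0,1]$, and $|t-t'|\le1/j$. Since $\log(1+s)\le\sqrt s$,

$$\big|\log|t-z|-\log|t'-z|\big|\le(j|t-z|)^{-1/2}+(j|t'-z|)^{-1/2}.$$

The right-hand side has mean at most $4\sqrt2/\sqrt j\le6/\sqrt j$. So the average of $\omega_Q$ is at most $6dn/\sqrt j$, and at least three quarters of the cells satisfy $\omega_Q\le24dn/\sqrt j$.

By (2), the set $F=\{|p|\le(e\lambda)^n\}$ has measure at most $1/4$. Hence at least half of the cells satisfy $|F\cap Q|\le|Q|/2$.

At least a quarter of the cells have both properties. In such a cell, let $\beta$ be the relative measure of $\{|p|\le\lambda^n\}$. For $x$ in this set and $x'\notin F$, we have $u(x')-u(x)\ge n$. Therefore $n\beta/2\le\omega_Q\le24dn/\sqrt j$. ∎

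**Intermediate result 10.** *With probability at least $9/10$, for all $r\ge2$ with $Cr^2\le N$ and all nonzero differences $g$ of elements of $\mathcal M_r$,*

$$\|g\|\le C\exp\big(CK(g)(r^2/N)^{1/d}\big)\max_X|G|.\tag{5}$$

*If $m\ge18K(g)$, then $\|g\|\le2\max_X|G|$ for every draw of $X$.*

**Proof of Intermediate result 10.** Let $x^*\in[0,\pi]^d$ satisfy $|G(x^*)|=\|g\|$. By (3) and Cauchy's estimate with radius $1/K$,

$$|G(x)-G(x^*)|\le eK|x-x^*|_\infty\|g\|.$$

The set $X$ has a point within $\pi/m$ of $x^*$, which proves the last assertion. From now on we consider only those $g$ with $m<18K$. If there is one, then $N\le Cr^d$.

*Reduction to a polynomial.* Let $j=\lceil C_0r^{2/d}\rceil$, where $C_0$ will be fixed at the end. Put $\ell=\pi j/m$ and $\kappa=2e/\lambda$. The condition $Cr^2\le N$, with $C$ chosen after $C_0$, ensures $\kappa\ell\le y_0$. Choose a cubic block of $j^d$ cells containing $x^*$. Its side is $\ell$.

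Let $n=\lceil K\kappa\ell\rceil\le K+1$, and let $p$ be the Taylor polynomial of degree $n$ of $G/\|g\|$ at $x^*$. For real $\xi$ with $|\xi|_\infty\le\ell$, the function $\zeta\mapsto G(x^*+\zeta\xi)/\|g\|$ is bounded by $e^n$ on $|\zeta|\le\kappa$. On the block, Cauchy's estimates give

$$\big|G/\|g\|-p\big|\le e^n\kappa^{-n}=(\lambda/2)^n.$$

Also $|p(x^*)|=1$. Define

$$Z_g=\{y\in Y:\ |G(y)|\le(\lambda/2)^n\|g\|\}.$$

Within the block, $Z_g$ is contained in $\{|p|\le\lambda^n\}$. Since $n\le1+CK(r^2/N)^{1/d}$, inequality (5) holds whenever $X\not\subset Z_g$.

*Probability for one function.* The set $\{|p|\le\lambda^n\}$ meets each line in at most $n$ intervals. In a cell, replace the uniform measure by the grid measure, one coordinate at a time. This changes the relative measure of the set by at most $dn/N$. Since $n\le Cr\le C\sqrt N$ and $j\le N$, the change is at most $C/\sqrt j$.

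We apply Intermediate result 9 to the block. The draws being independent,

$$\mathbb P(X\subset Z_g)\le(C/\sqrt j)^{j^d/4}\le j^{-j^d/16}\le r^{-C_0^dr^2/(8d)}\tag{6}$$

for large $C_0$. The constant $C$ in (6) does not depend on $C_0$.

*Number of sets $Z_g$.* A list of $S$ real polynomials of degree at most $\Delta$ in $D$ variables has at most $(50\Delta S)^D$ sign patterns [14, Theorem 6.2.1]. With the matrices $A,A'$ evaluated at $\cos y$, the condition $|G(y)|\le t$ reads, in case (I),

$$\big|v^T\operatorname{adj}(A)b\,\det A'-v'^T\operatorname{adj}(A')b'\,\det A\big|\le t\det A\det A'.$$

In the other cases it reads $t_-\det A\le\det A'\le t_+\det A$, with $t_\pm=e^{a-a'\pm t}$.

Take as variables the coefficients of the two models, together with $t$ or $t_\pm$. There are at most $Cr^2$ variables, and each $y\in Y$ contributes two polynomials of degree at most $2r+1$. Moreover $|Y|\le N^{d+1}\le r^C$. So there are at most $r^{Cr^2}$ distinct sets $Z_g$, with $C$ independent of $C_0$.

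For large $C_0$, (6) shows that $X$ is contained in one of them with probability at most $r^{-r^2}$. We conclude since $\sum_{r\ge2}r^{-r^2}<1/10$. ∎

**Proof of Proposition 3.** Let $f\in\mathcal M_r$ satisfy $\|\mathcal L-f\|\le\varepsilon$. It fits the data within $2\varepsilon$, and so does the minimizer $\mathcal X$. Hence $g=\mathcal X-f$ satisfies $\max_X|G|\le4\varepsilon$.

If $\|g\|\le\varepsilon$, there is nothing more to prove. Otherwise $K(g)\le Ck$, because $r\le1/\varepsilon$. Both bounds now follow from Intermediate result 10. ∎

The lower bounds need a function that vanishes exactly at the sample points, however they cluster, and is very close to a small model. We combine localized functions so as to vanish at the points, and then isolate the largest one by a multiplication, which preserves the zeros.

**Intermediate result 11.** *Let $J,j,\nu$ be positive integers with $(Jj)^d>N$ and $\nu\ge2dj$. For any $N$ points of $\mathcal P$, there are polynomials $f$ and $f_0\ne0$ of degree at most $CJ\nu$ such that:*

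- *$f$ vanishes at the $N$ points;*
- *$f_0=p(\mu)\prod_l\psi_l(\mu_l)$, where $p$ has degree less than $j$ in each variable;*
- *$\|f-f_0\|\le e^{-\nu}\|f_0\|$.*

**Proof of Intermediate result 11.** Let $\Lambda\ge2$ be an integer constant, and let $H\in\{\Lambda J,\Lambda J+1\}$ be odd. The function

$$\chi(t)=\frac{\sin(H\arcsin t)}{Ht}$$

is a polynomial of degree $H-1$. It satisfies $|\chi(t)|\le\min\{1,1/(H|t|)\}$ on $[-1,1]$, and $\chi(t)\ge1/2$ for $|t|\le1/H$.

Let $w$ range over the centers of the $J^d$ equal subcubes of $\mathcal P$, and set

$$\phi_w(\mu)=\prod_l\chi\Big(\frac{\mu_l-w_l}2\Big),\qquad z_w(\mu)=\max\Big\{1,\frac H2|\mu-w|_\infty\Big\}.$$

Then $|\phi_w|\le1/z_w$ on $\mathcal P$, and $\phi_w\ge2^{-d}$ on the cube $Q_w=\{z_w=1\}\subset\mathcal P$.

Since $(Jj)^d>N$, there are polynomials $p_w$ of degree less than $j$ in each variable, not all zero, such that $\sum_w\phi_w^{2\nu}p_w$ vanishes at the $N$ points. Normalize them by $\max_w\sup_{Q_w}|p_w|=1$, and let $w_0$ attain the maximum. Define

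$$f=\phi_{w_0}^{\nu}\sum_w\phi_w^{2\nu}p_w,\qquad f_0=\phi_{w_0}^{3\nu}p_{w_0}.$$

The degree bound and the first two properties hold, and $\|f_0\|\ge2^{-3d\nu}$.

Chebyshev's growth inequality in each variable gives $|p_w|\le(2z_w)^{dj}\le(2z_w)^\nu$. For $w\ne w_0$, write $w-w_0=2\iota/J$ with $\iota\in\mathbb Z^d\setminus\{0\}$. By the triangle inequality,

$$z_wz_{w_0}\ge\max\{z_w,z_{w_0}\}\ge\Lambda|\iota|_\infty/2.$$

Since $\nu\ge2d$, it follows that

$$|f-f_0|\le\sum_{w\ne w_0}\Big(\frac2{z_wz_{w_0}}\Big)^\nu\le\Big(\frac4\Lambda\Big)^\nu\sum_{\iota\ne0}|\iota|_\infty^{-2d}.$$

This is at most $e^{-\nu}2^{-3d\nu}$ when $\Lambda$ is large enough. ∎

**Proof of Proposition 4.** (i) We first choose a small constant $c_1$, and then the constant $c$ in $N\le ck^d$. Set

$$j=\lfloor c_1r^{2/d}\rfloor,\qquad J=\lfloor N^{1/d}/j\rfloor+1,\qquad\nu=\lfloor c_1k/J\rfloor.$$

Taking $c$ small makes $k$ large, and hence also $r$ and $j$. Since $r^2\le N$, we have $N^{1/d}<Jj\le2N^{1/d}$. Therefore

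$$\nu\ge\frac{c_1jk}{4N^{1/d}}\ge\frac{c_1^2}{8}\,k\Big(\frac{r^2}N\Big)^{1/d},\tag{7}$$

and $\nu/j$ is as large as we wish when $c$ is small.

Run the method on the zero function, which belongs to $\mathcal M_r$. Apply Intermediate result 11 to the points it selects, and scale $f$ and $f_0$ so that

$$\|f_0\|=\varepsilon e^{\nu/2},\qquad\|f-f_0\|\le\varepsilon e^{-\nu/2}\le\varepsilon/4.$$

Their degree is at most $\Delta=CJ\nu\le Cc_1k$. We also have $\nu\le c_1k$ and $\varepsilon\le e^{-k}$. For small $c_1$, Lemma 1 therefore represents both by nilpotent chains of weight at most $e^{-k/2}\le\gamma^{2d+2}$. The chain for $f_0$ has size at most $C(\Delta+j^{d/2})\le r-1$.

By Lemma 2, $\mathcal L=\Phi(f)$ belongs to $\mathcal M$ and $\Phi(f_0)$ belongs to $\mathcal M_r$. Both $\|f\|$ and $\|f_0\|$ are at most $1/2$, so

$$\sigma_r(\mathcal L)\le4\|f-f_0\|\le\varepsilon,\qquad\|\mathcal L\|\ge\tfrac23\|f\|\ge2\varepsilon e^{\nu/4}.$$

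The method receives the same data from $\mathcal L$ and from $0$. Its error on one of them is at least $\varepsilon e^{\nu/4}$, and (7) concludes.

(ii) Let $j=\lfloor N^{1/d}\rfloor+1$. Some nonzero polynomial $p$ of degree less than $j$ in each variable vanishes at the points selected for the zero function. Scale it to $\|p\|=e^{-Cj}$, with $C$ large. By Lemmas 1 and 2, $\Phi(p)$ has a model of size at most $Cj^{d/2}\le C\sqrt N\le r$. The method cannot distinguish it from $0$. ∎

**Proof of Proposition 5.** Construct $f_0$ as in the proof of Proposition 4(i), for the given points. Thus $\|f_0\|=\varepsilon e^{\nu/2}$, and $|f_0|\le\varepsilon e^{-\nu/2}$ at the points.

Lemma 1 represents $hf_0$ by a diagonal chain of size at most $r-1$ and length $s\in\{2d,2d+1\}$. Rescale its matrices $M_i$ to a common norm $\tau$. Then

$$\tau^{s+1}\le C^\Delta\|f_0\|\le e^{-k/2},\qquad\text{so}\qquad\tau\le e^{-k/(4d+4)}\le\gamma.$$

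Let $A^0=\operatorname{diag}(1,I-\mu_{l_1}D_1,\dots,I-\mu_{l_s}D_s)$, with blocks numbered from $0$ to $s$. Let $W_+$ map block $i$ to block $i+1$ modulo $s+1$ by $M_i$. Let $W_-$ be the same matrix with $M_0$ replaced by $-M_0$. The matrices

$$A^\pm=A^0-W_\pm-W_\pm^T$$

are symmetric, affine, of order at most $r$, and within $3\gamma$ of $I$. So $\mathcal L^\pm=\log\det A^\pm$ belong to $\mathcal M_r$, and

$$\mathcal L^\pm=\log\det A^0-\sum_{p\ge1}\frac1p\operatorname{tr}\Big[\big((A^0)^{-1}(W_\pm+W_\pm^T)\big)^p\Big].$$

The $p$-th trace is a sum over closed walks of length $p$ on the cycle of blocks. A walk with winding number zero uses each edge an even number of times, so its contribution does not depend on the sign. For $p\le s+1$, the only other walks are the $2(s+1)$ single turns, and each contributes $\pm hf_0$. Hence

$$\|\mathcal L^--\mathcal L^+-4hf_0\|\le2r\sum_{p\ge s+2}(3\tau)^p\le Cr\tau\,C^\Delta\|f_0\|\le\varepsilon e^{-\nu/2}.$$

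The last step holds for small $c_1$ and large $k$, because $r\le k^{d/2}$ and $\Delta,\nu\le Cc_1k$.

At the given points, $|\mathcal L^+-\mathcal L^-|\le(4C^j+1)\varepsilon e^{-\nu/2}$. On the other hand, $\|\mathcal L^+-\mathcal L^-\|\ge(4C^{-j}-e^{-\nu})\varepsilon e^{\nu/2}$. When $\nu/j$ is large enough, the first bound is at most $\varepsilon$ and the second is at least $2\varepsilon e^{\nu/4}$. We conclude by (7). ∎

**Proof of Corollary 6.** Here $k=L$. By Proposition 3, the error is at most $C\varepsilon e^{\eta L/2}$ if $N\ge Cr^2\eta^{-d}$, and at most $9\varepsilon$ if $N\ge CL^d$. Both bounds are at most $\varepsilon^{1-\eta}$ when $\eta L$ is large enough.

Conversely, take $N=\lfloor c'\min\{r^2\eta^{-d},L^d\}\rfloor$, with $c'$ small. The hypotheses, with $c$ chosen after $c'$, give $N\ge r^2$. Proposition 4(i) then gives $\mathcal E>\varepsilon^{1-\eta}$. ∎

**Proof of Corollary 7.** Let $T=B_\mu-\Pi B_\mu\Pi$ and $R=(I-\Pi B_\mu\Pi)^{-1}$. Since $\Pi T\Pi=0$ and $R-I=\Pi(R-I)\Pi$, we have $\operatorname{tr}(RT)=\operatorname{tr}T$. Expanding $\log\det(I-RT)$ gives

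$$\log\det(I-B_\mu)=\log\det(I-\Pi B_\mu\Pi)+\log(1-\operatorname{tr}T)+O(\delta^2).$$

Thus $\sigma_{r+1}(\mathcal L)\le\varepsilon:=C\delta^2\le1/(r+1)$. Apply Proposition 3 with size $r+1$, and with $N$ a large multiple of $r^2$. The error is at most $C\varepsilon^{3/4}$. ∎

### 4.4 Comments

The nonlinearity of Algorithm 1 is necessary, at least in case (I). Consider a formula $\sum_i\lambda_i(\mu)\mathcal L_{\mu^{(i)}}$ whose $N$ points and weights do not depend on the matrices, as in [5]. Let $j=\lfloor N^{1/d}\rfloor+1$. The formula returns zero on some polynomial of norm 1 and of degree less than $j$ in each variable. By linearity, its error is at least $C^{-j}$ on one of the monomials of this polynomial.

By Lemmas 1 and 2, $C^{-j}$ times this monomial belongs to $\mathcal M_r$ as soon as $r\ge Cj$. So for $Cr^2\le N\le cr^d$, every such formula has an error of at least $\exp(-CN^{1/d})$ on $\mathcal M_r$, where Algorithm 1 is exact.

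The results have several limits. Step 4 of Algorithm 1 is a nonconvex problem, and we give no bound on its cost. The dependence of the constants on $d$ is not tracked, and the lower bounds concern deterministic methods. In case (S1), we do not know whether adaptivity or exact data can improve on Proposition 5.

## Conclusion

In the classes considered, a hidden model of size $r$ begins to improve the worst-case rate at about $r^2$ scalar snapshots. From there up to order $k^d$ snapshots, the best achievable error exceeds that of the model by a factor $\exp(\Theta(k(r^2/N)^{1/d}))$, with the restriction of Proposition 5 in case (S1). A single jittered Chebyshev grid attains this bound for all admissible model sizes and accuracies.
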